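\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,natbib,algorithm2e,hyperref}

\newcommand{\smid}{\mathbin{;}}
\renewcommand{\phi}{\varphi}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Learning MSO-definable hypotheses\\ of any arity in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of fitting a monadic second-order formula with $\ell$
parameters to labeled $k$-tuples from a large string or tree that has been
indexed in linear time. For $k=1$, Grohe, L\"oding and Ritzert solved this
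problem on strings in time linear in the number of examples. For $k\ge2$, the
exponents of the known algorithms grow with $\ell$. We obtain linear learning
time for all $k$ and $\ell$. On sorted input, the hypothesis is a majority
vote of $2\lfloor k/2\rfloor+1$ instances of the given formula, and this
number is optimal for every $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$. On
unsorted input, $2k+1$ instances suffice. For $t$ arbitrarily labeled
examples, we find in time $O(t^{1+\epsilon})$ a hypothesis of constant size
that makes no more mistakes than the best instance of the given formula.
\end{abstract}

\section{Introduction}

In the logical learning framework of \citet{GT04} and \citet{GR17}, the data
is a finite structure $B$ with universe $U(B)$, and a model is a formula
$\phi(\bar x\smid\bar y)$ with $k$ \emph{instance variables} $\bar x$ and
$\ell$ \emph{parameter variables} $\bar y$. We call $k$ the \emph{arity}. A
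tuple $\bar v\in U(B)^\ell$ turns the model into the hypothesis
\[
  \llbracket\phi(\bar x\smid\bar v)\rrbracket^B\colon U(B)^k\to\{0,1\},
\]
which maps $\bar u$ to $1$ exactly if $B\models\phi(\bar u\smid\bar v)$. Given
a training set $T$ of labeled $k$-tuples, a \emph{parameter learner} has to
find a tuple $\bar v$ whose hypothesis agrees with $T$, provided there is one.
Under the same promise, a \emph{formula learner} may return any hypothesis
that agrees with $T$, as long as its quantifier rank and number of parameters
are bounded in terms of $\phi$.

\citet{GLR17} investigated these problems for monadic second-order logic (MSO)
on strings. They showed that local access to $B$ does not permit learning in
sublinear time, and therefore let the learner index $B$ before the examples
arrive. Their main theorem gives a parameter learner for $k=1$ with indexing
time $O(|B|)$ and learning time $O(|T|)$. The proof writes the labels into the
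string, which cannot be done for tuples. For higher arity they state a
learning time of $O((k|T|)^\ell)$. The question of this paper is whether
linear learning time is special to arity one.

\subsection{Our Results}

It is not. Our main result (Theorem~\ref{thm:main}) is a deterministic formula
learner with indexing time $O(|B|)$ and learning time $O(|T|)$ for MSO
formulas of every arity, on strings and on trees. It returns a majority vote
of
\[
  2\lfloor k/2\rfloor+1
\]
instances of $\phi$, so the quantifier rank is unchanged. For $k=1$ there is a
single voter, and on strings we recover the theorem of \citet{GLR17}. For
pairs and triples there are three voters, however complicated $\phi$ is. Like
the proof of \citet{GLR17}, the algorithm expects the positions occurring in
$T$ in ascending order. With $2k+1$ voters, we achieve linear time without
this assumption. Both versions carry over to graphs of bounded clique-width.

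For $k\ge2$ our algorithm is not a parameter learner, and two negative results
show that this is necessary. They apply to all running times that are
polynomial with an exponent independent of $\phi$. For every $k$, no smaller
majority vote can be guaranteed unless $\mathrm{FPT}=\mathrm W[1]$
(Theorem~\ref{thm:voters}). Moreover, under the Exponential Time Hypothesis
(ETH), even a learner that may return arbitrary MSO formulas needs
$\Omega(k\ell)$ parameters (Theorem~\ref{thm:parameters}). Our main algorithm
uses at most $(k+1)\ell$.

Finally, we drop the promise that $\phi$ fits the data. In learning time
$O(|T|^{1+\epsilon})$ we find a hypothesis of constant size whose training
error is at most that of the best instance of $\phi$
(Theorem~\ref{thm:agnostic}). There is no additive or multiplicative loss in
the error.

\subsection{Related Work}

\citet{GrR19} extended the unary case to trees, with learning time
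$O(|T|\log|B|)$. The work closest to ours is that of \citet{BGR25} on graphs
of bounded clique-width. For higher arity, they find consistent hypotheses in
time $O((|T|+1)^g|B|^2)$, where $g$ depends on $k$, $\ell$, the quantifier
rank and the graph class, and they prove a corresponding hardness result.
Their hypotheses must keep the given number of parameters.
Theorem~\ref{thm:main} shows that the hardness disappears when this number may
grow by a factor of $k+1$. They also obtain fixed-parameter tractable PAC
learning, where an additive error is allowed. \citet{BGR22} allow both
additional parameters and an additive error for first-order logic on nowhere
dense graphs. A similar trade of solution size for running time is studied
for rectangle stabbing \citep[see][]{Chu26}.

Majority votes are the standard output of boosting \citep{Sch90}, and
\citet{MY16} bound their size by the dual VC-dimension. Our bound depends only
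on the arity and has a different source: we construct voters that can only
fail on tuples with two entries in a certain region, and we make these regions
disjoint. The standard techniques that we use along the way are credited where
they appear.

\section{Preliminaries}

A \emph{tree} is a finite rooted tree labeled over a finite alphabet, in which
each node has at most one left and at most one right child. Its signature
consists of the labels, the two child relations, and the ancestor order $<$.
Strings are the trees without right children. Unranked trees are covered by
the usual first-child/next-sibling encoding. We write $B_a$ for the set of
descendants of a node $a$, including $a$, and lca for lowest common ancestor.

We assume $k,\ell\ge1$. A \emph{training set} $T$ is a nonempty finite
multiset of \emph{examples} $(\bar u,\lambda)\in U(B)^k\times\{0,1\}$. A
hypothesis is \emph{consistent} with $T$ if it maps $\bar u$ to $\lambda$ for
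all examples. We call $T$ \emph{$\phi$-consistent} if some
$\llbracket\phi(\bar x\smid\bar v)\rrbracket^B$ is consistent with it. An
example has $k$ \emph{entries} $u_1,\dots,u_k$, which we count separately even
if they are the same node. We call $T$ \emph{sorted} if it comes with a list
of all its $k|T|$ entries in preorder.

For odd $K$, the \emph{vote} of $\bar v_1,\dots,\bar v_K\in U(B)^\ell$ is the
hypothesis defined by
\[
  \bigvee_{I\subseteq\{1,\dots,K\},\ |I|>K/2}\ \ \bigwedge_{p\in I}
  \phi(\bar x\smid\bar v_p).
\]
It has $K\ell$ parameters and the quantifier rank of $\phi$. Hypotheses of
bounded quantifier rank with boundedly many parameters have bounded
VC-dimension on trees \citep{GT04}, so the usual generalization guarantees
apply to all our learners.

We work on a random access machine with words of logarithmic length. In
particular, an index may contain arrays as well as pointers. Constants in the
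$O$-notation depend computably on $\phi$ and the alphabet, and in
Section~\ref{sec:agnostic} on $\epsilon$.

\begin{example}\label{exa:clique}
Let $G$ be a graph on $\{1,\dots,n\}$ that is not complete, and let $B=a^n$.
Consider
\[
  \chi(x_1,x_2\smid\bar y)=\bigvee_{j<j'}y_j=y_{j'}\ \vee\
  \bigvee_{j,j'}(x_1=y_j\wedge x_2=y_{j'}),
\]
and let $T$ consist of all pairs of distinct non-adjacent vertices, labeled
$0$. The consistent parameter tuples are exactly the $\ell$-cliques of $G$, so
parameter learning is hard \citep[compare][]{Ber19}. A consistent vote is
trivial to find if $n\ge3\ell$: take three disjoint sets of $\ell$ vertices.
Every example lies within at most one of them and is classified correctly by
the other two.
\end{example}

\section{Non-Learnability with Smaller Hypotheses}

Fix the arity $k$. We call a learner \emph{uniformly polynomial} if it takes
$\phi$ as part of its input and, for some computable $f$, runs in total time
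$f(\phi)\cdot(|B|+|T|)^{c}$ and returns a formula of quantifier rank at most
$f(\phi)$. Here $c$ may depend on $k$, but not on $\phi$. The learners of the
later sections are uniformly polynomial. Both theorems of this section already
hold for quantifier-free $\phi$ and strings over a one-letter alphabet.

\begin{theorem}\label{thm:voters}
Let $K<2\lfloor k/2\rfloor+1$ be odd. Unless $\mathrm{FPT}=\mathrm W[1]$, no
uniformly polynomial learner returns a consistent vote of $K$ tuples for all
$\phi$ of arity $k$ and all $\phi$-consistent training sets.
\end{theorem}

\begin{proof}
Let $s=\lfloor k/2\rfloor$, and take $G$, $B$ and $\chi$ from
Example~\ref{exa:clique}. Let
$\phi=\bigvee_{i\le s}\chi(x_{2i-1},x_{2i}\smid\bar y)$. The training set
consists of all concatenations of $s$ pairs of distinct non-adjacent vertices,
labeled $0$, with position $1$ appended if $k$ is odd. Every $\ell$-clique is
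a consistent parameter tuple.

Consider a vote of $K$ tuples, none of which is an $\ell$-clique, and select
$(K+1)/2\le s$ of them. Each selected tuple has a repeated component or
contains two distinct non-adjacent vertices. Some example contains one such
pair for every selected tuple of the second kind. All selected tuples accept
this example, so the vote is not consistent. Hence, if $G$ has an
$\ell$-clique, one of the tuples returned by the learner is an $\ell$-clique.
Running the learner up to its time bound and inspecting the output decides the
W[1]-complete clique problem in fixed-parameter time.
\end{proof}

\begin{theorem}\label{thm:parameters}
Let $k\ge8$. Under ETH, no uniformly polynomial formula learner for formulas
of arity $k$ always uses at most $(k/4-1)\ell$ parameters.
\end{theorem}

An instance of 2CSP consists of variables, a domain $\{1,\dots,N\}$, and $M$
constraints, each listing the allowed pairs of values for two distinct
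variables. We use the following theorem of \citet{GLRSW24}: \emph{under ETH,
for every $\delta>0$, no algorithm running in time $f(M)N^{O(1)}$ with
computable $f$ distinguishes satisfiable instances from those in which every
assignment satisfies less than a $\delta$-fraction of the
constraints.}\footnote{They prove this for some $\delta<1$ and note that
standard reductions give every $\delta>0$; one can use parallel repetition for
projection games \citep{Rao11}. Their parameter is the number of variables.
This makes no difference, since parallel constraints can be replaced by copies
of their conjunction and the multiplicities can then be scaled down and
rounded.} We read a hypothesis as an assignment of lists of values, in the
manner of \citet{GRS24}. The pumping argument follows the lower bound of
\citet{GLR17}.

\begin{proof}
Let $p=\lfloor k/2\rfloor-2$ and $\delta=1/((2p+2)p^2)$. Take a 2CSP instance.
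By adding values that no constraint allows, we ensure $N>p$. Let $\ell=2M$ and
\[
  \phi(\bar x\smid\bar y)=\bigvee_{i\le p+2}\ \bigvee_{j\le\ell}
  x_{2i-1}<y_j<x_{2i}.
\]
Compute $s$ such that each formula the learner may return for $\phi$ has a
deterministic automaton with at most $s$ states, and let $g=s!$. The string
$B$ consists of $2M$ \emph{blocks}, one for each occurrence of a variable in a
constraint. A block consists of $N$ \emph{slots} of length $5g$, one for each
value.

Consider a constraint on variables $X,Y$, any block of $X$, any block of $Y$,
and possibly empty sets $A,A'$ of values such that $|A|+|A'|\le p$ and
$A\times A'$ contains no allowed pair. Disregard the slots of $A$ in the first
block and those of $A'$ in the second. The remaining slots of the two blocks
form at most $p+2$ runs of consecutive slots. We create two examples, each
with one pair of entries per run.
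\begin{itemize}\itemsep0pt
\item The positive example uses position $g$ of the first slot and position
$4g$ of the last slot of the run.
\item The negative example uses positions $g$ and $2g$ of the first slot of
the run.
\end{itemize}
We pad both to length $k$ by repeating the first pair and, for odd $k$, the
first entry. Doing this for all choices gives a training set $T$ of size
$O(M^3N^p)$. If the instance has a satisfying assignment, then $T$ is
$\phi$-consistent: in each block, put a parameter at position $3g$ of the slot
of the assigned value.

Now take any tuple of at most $(k/4-1)\ell\le(p+\frac12)M$ positions. The
\emph{list} of a block is the set of values whose slots contain one of them.
Let $A_X$ be a shortest list among the blocks of $X$. Consider the condition
\begin{quote}
$(\dagger)$\quad For each constraint on $X,Y$ with $|A_X|+|A_Y|\le p$, the set
$A_X\times A_Y$ contains an allowed pair.
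\end{quote}
The parameters of a consistent hypothesis satisfy $(\dagger)$. Otherwise $T$
contains the two examples for $A_X,A_Y$ and their blocks, and the runs of
these examples contain no parameter. Mark $B$ with the parameters and one of
the two examples. The two resulting strings have the same sequence of marked
letters. Corresponding unmarked stretches have equal lengths, or lengths that
are at least $s-1$ and congruent modulo $s!$. An automaton with at most $s$
states treats them alike, although the labels differ.

Conversely, $(\dagger)$ implies that a $\delta$-fraction of the constraints
can be satisfied. The sum of $|A_X|+|A_Y|$ over all constraints is at most the
total length of all lists, hence at most $(p+\frac12)M$. So at least
$M/(2p+2)$ constraints have $|A_X|+|A_Y|\le p$. Choosing a uniformly random
value from each nonempty $A_X$ satisfies each of these constraints with
probability at least $1/p^2$.

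We can thus solve the gap problem by running the learner up to its time bound
and accepting if it returns at most $(k/4-1)\ell$ parameters that satisfy
$(\dagger)$.
\end{proof}

\section{Indexing and Consistent Learning}\label{sec:main}

This section proves the main theorem.

\begin{theorem}\label{thm:main}
For every MSO formula $\phi(\bar x\smid\bar y)$ of arity $k$ there is a
deterministic algorithm with indexing time $O(|B|)$ for a tree $B$ and
learning time $O(|T|)$ for a training set $T$ over $B$ that returns a vote
consistent with $T$ or correctly reports that $T$ is not $\phi$-consistent.
The vote consists of
\begin{enumerate}\itemsep0pt
\item[(a)] $2\lfloor k/2\rfloor+1$ tuples if $T$ is sorted, and
\item[(b)] $2k+1$ tuples otherwise.
\end{enumerate}
\end{theorem}

We first describe the index and a decomposition of $B$ that depends on $T$. We
then show how to find parameters that are correct except on examples with two
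entries in a prescribed \emph{zone}. The last step is a search for disjoint
zones.

\subsection{Pieces, Cells, and the Index}

A set $Z$ of nodes is \emph{closed} if it contains the root and is closed
under lca. The closure of a set $S$ consists of the root and the lcas of
pairs of (possibly equal) nodes of $S$, and has at most $2|S|+1$ elements. The
\emph{$Z$-pieces} are the \emph{points} $\{z\}$ for $z\in Z$ and the
\emph{contexts}, which are the connected components of $B-Z$. There are at
most $3|Z|$ of them. A \emph{piece} is a $Z$-piece for some closed $Z$, and we
always record whether it is a point or a context.

A context has the form $B_a$ or $B_a\setminus B_b$. We call $a$ its \emph{top}
and $b$ its \emph{hole}. In particular, it is a union of at most two preorder
intervals. The \emph{boundary} $\partial P$ of a context $P$ consists of the
parent of its top and of its hole, if there is one. The boundary of a point is
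the point itself.

Every MSO formula is equivalent to a deterministic bottom-up automaton that
reads the tree with the values of the free variables marked \citep{TW68}. Let
$Q$ be its set of states, and let $\alpha$ assign nodes to some of the
variables. The \emph{effect} $\eff(P,\alpha)\colon Q\to Q$ of a context $P$
maps the state at the hole to the state at the top, when the nodes of $P$ are
marked according to $\alpha$. It is constant if there is no hole. Points get a
fixed dummy effect. Unless stated otherwise, effects refer to the automaton
for $\phi$. The definition of a run immediately gives the following.

\begin{quote}
\emph{Composition principle.} Let $R$ be a context or the whole tree, and let
pairwise disjoint contexts inside $R$ be given. The effect of $R$, or the
verdict of the automaton in the case of the whole tree, is determined by the
effects of these contexts and the marks on the remaining nodes of $R$.
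\end{quote}

A \emph{parameter cell} is a sequence $C=(P_1,e_1,\dots,P_\ell,e_\ell)$ of
pieces and effects. We also regard it as the set of all $\bar v$ with
\[
  v_j\in P_j\quad\text{and}\quad\eff(P_j,\bar y\mapsto\bar v)=e_j
  \qquad\text{for all }j.
\]
\emph{Instance cells} are defined in the same way with $\bar x$ and $k$ in
place of $\bar y$ and $\ell$. Since MSO can quantify over runs, statements
about effects and membership in cells are expressed by finitely many fixed MSO
formulas, whose additional arguments are the points, tops and holes involved.
Our index is obtained by applying the next lemma to finitely many formulas of
this kind, all of which depend only on $\phi$.

\begin{lemma}\label{lem:index}
Let $\psi(\bar z,\bar y)$ be an MSO formula, where $\bar y$ may be empty.
After preprocessing $B$ in time $O(|B|)$, one can, given $\bar w$, find in
constant time a tuple $\bar v$ with $B\models\psi(\bar w,\bar v)$ or report
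that there is none.
\end{lemma}

Statements of this kind are familiar from query evaluation
\citep{Col07,KS13}, and we claim no novelty for the lemma. Since we need
witnesses, we include a proof. It adapts the tape construction of
\citet{BP11}, and uses that lca and level ancestor queries in a forest take
constant time after linear preprocessing \citep{HT84,BF04}.

\begin{proof}
By finding the components of $\bar v$ one after the other, or by adding a
dummy variable, we may assume that $\bar y$ is a single variable $y$. Let $Q$
be the state set of the automaton for $\psi$. The closure of $\bar w$ has
$O(1)$ pieces, and we try each of them as the location of $y$. It therefore
suffices to compute the following in constant time, given a context and a
state $q$ at its hole: the state at the top if no node is marked, the set of
states at the top obtainable by placing $y$ in the context, and a position of
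$y$ for each of them. For contexts without a hole, all this is tabulated
bottom-up.

For a node $u$ with parent $u'$, let $f_u(q)$ be the state at $u'$ if $u$ has
state $q$ and neither $u'$ nor the subtree of the sibling of $u$ is marked.
Let $N_u(q)$ be the set of states at $u'$ obtainable by placing $y$ at $u'$ or
in that subtree. We tabulate these sets with witnesses. Form a forest $F$ on
the \emph{configurations} $(u,q,S)$ with $q\in Q$ and $S\subseteq Q$, in which
the parent of $(u,q,S)$ is $(u',f_u(q),f_u(S)\cup N_u(q))$. For a context
$B_a\setminus B_b$, one level ancestor query yields the ancestor $\gamma$ of
$\gamma_0=(b,q,\emptyset)$ whose node is $a$. It contains the required state
and set of states.

It remains to find positions. A \emph{token} is a pair $((u,q,S),p)$ with
$p\in S$. Fix an order on $Q$. If $p$ is the least element of $S$ with image
$f_u(p)$, link this token to the token with state $f_u(p)$ at the parent
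configuration. The connected components of tokens are called \emph{tapes}.
Distinct tokens of one configuration are never linked to the same token above
them. Hence a tape has at most one token per configuration, and it occupies a
connected part of $F$. Each configuration is on at most $|Q|$ tapes. Coloring
the tapes greedily from the top down, we use $|Q|$ colors in such a way that
tapes of the same color share no configuration. For each color we preprocess
the forest obtained from $F$ by contracting the tapes of that color.

Let $\tau$ be the tape of the token $(\gamma,p)$ for which we want a position.
The configuration $\gamma_0$ is on no tape. In the contracted forest for the
color of $\tau$, a level ancestor query gives the child of $\tau$ on the path
to $\gamma_0$. Let $\beta=(u,q',S)$ be the topmost configuration of this
child. Then $\beta$ and its parent $\beta'$ lie on the path from $\gamma_0$ to
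$\gamma$, and $\beta'$ is on $\tau$ while $\beta$ is not. Let $(\beta',p')$ be
the token of $\tau$. If $p'\in f_u(S)$, a token of $\beta$ would be linked to
it. So $p'\in N_u(q')$. The stored witness produces state $p'$ at $u'$ and
thus, following the tape, state $p$ at $a$.
\end{proof}

\subsection{Decomposing the Tree}

Let $T$ be sorted. Let $m=k|T|$, and number the entries $1,\dots,m$ along the
sorted list. Let $D$ be the least integer with $2^D>m$. For $0\le h\le D$, let
$S_h$ be the set of nodes of those entries whose number is divisible by
$2^{D-h}$, and let $Z_h$ be its closure. Thus $Z_0$ consists of the root, and
$Z_D$ contains all entries.

The \emph{hierarchy} $\cP$ is the following forest of pieces. Its members of
level $0$ are the $Z_0$-pieces. The children of a context of level $h<D$ are
the $Z_{h+1}$-pieces contained in it, and they have level $h+1$. Points and
contexts of level $D$ are leaves. Members of different levels count as
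different even if they are the same set.

\begin{lemma}\label{lem:hierarchy}
There are $O(2^h)$ members of level $h$, and each has $O(1)$ children. A
context of level $h$ contains fewer than $2^{D-h+1}$ entries, and none if
$h=D$. In time $O(m)$ one can compute $\cP$ and, for each member, the at most
two segments of the sorted list that hold its entries.
\end{lemma}

\begin{proof}
We have $|S_h|<2^h$, which bounds the number of members. Let $P$ be a context
of level $h$. Its entries form at most two segments, neither of which contains
a number divisible by $2^{D-h}$. This bounds the number of entries. For $h<D$
it also gives $|P\cap S_{h+1}|\le2$.

If the lca of two nodes lies in $P$, then each of them is in $P$ or in the
subtree of the hole, and at least one is in $P$. A node in the subtree of the
hole can be replaced by the hole without changing the lca. So the nodes of
$P\cap Z_{h+1}$ are obtained by taking lcas within the set consisting of
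$P\cap S_{h+1}$ and the hole. Hence $P$ has $O(1)$ children, which we find in
constant time. Their segments are found by binary search in time $O(D-h+1)$.
The total is $\sum_hO(2^h(D-h+1))=O(m)$.
\end{proof}

We need to evaluate a formula on many slightly different relabelings of $B$.
Fix a finite set of \emph{flags}, regarded as additional unary predicates, and
an MSO formula $\theta(\bar y)$ that may use them. An \emph{annotation} is a
multiset of pairs $(z,f)$ of a node $z\in Z_D$ and a flag $f$. The flag $f$
holds at $z$ if the pair occurs at least once. The next lemma combines
incremental evaluation on a balanced decomposition \citep{BPV04,GrR19} with
path copying \citep{DSST89}.

\begin{lemma}\label{lem:tables}
Annotations can be represented by \emph{tables} with the following properties.
A table yields in constant time a tuple satisfying $\theta$ in the annotated
tree, or the answer that there is none. The table of the empty annotation is
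built in time $O(m)$. For $0\le h\le D$, a batch of $O(2^{D-h})$ insertions
and deletions produces a new table in time $O((h+1)2^{D-h})$ and leaves the
old one intact.
\end{lemma}

\begin{proof}
In this proof, effects refer to the automaton for $\theta$. A table has one
record for each member of $\cP$, with pointers to the records of the children.
The record of a point holds the multiplicities of its flags. The record of a
context $P$ holds all pairs $(Y,e)$ such that some assignment of the variables
in $Y\subseteq\{y_1,\dots,y_\ell\}$ to nodes of $P$ gives $P$ the effect $e$,
together with one such assignment. Contexts of level $D$ carry no flags, so
Lemma~\ref{lem:index} provides their records. By the composition principle,
the record of any other context is computed in constant time from those of its
children, and the records of level $0$ answer the query.

For a batch of $s=O(2^{D-h})$ changes, collect the affected points and their
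ancestors by walking upwards in $\cP$, stopping at members already collected.
Their number is at most
\[
  \sum_{i=0}^{D}\min\{s,O(2^i)\}=O(2^{D-h})+hs .
\]
Copy their records from the top down, recompute the copies from the bottom up,
and share all other records with the old table.
\end{proof}

\subsection{Finding a Single Voter}

A parameter cell $C$ is \emph{admissible} if it is nonempty, its pieces are
members of $\cP$, and any two of them are the same member or disjoint. Its
\emph{level} is the maximum level of its pieces. Its \emph{zone} is the union
of its contexts of level less than $D$. An entry lies in the zone if and only
if it lies in a context of $C$. A \emph{voter} for $C$ is a tuple
$\bar v\in C$ that correctly classifies every example with at most one entry
in the zone. We call $C$ \emph{feasible} if it is admissible and has a voter.

Let $C$ be admissible of level $h\ge1$. Replace each of its pieces of level
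$h$ by its parent in $\cP$, and call these parents the \emph{split contexts}.
Any two of the resulting pieces are again the same or disjoint. By the
composition principle, each split context has the same effect under all
$\bar v\in C$. With these effects we obtain an admissible cell
$C'\supseteq C$ of level $h-1$, the \emph{parent} of $C$.
Lemma~\ref{lem:index} lets us test admissibility and compute parents in
constant time.

\begin{lemma}\label{lem:test}
An admissible cell of level $h$ can be tested for feasibility in time
$O((h+1)2^{D-h})$, provided that $h=0$ or its parent has been tested before.
The test returns a voter if there is one.
\end{lemma}

\begin{proof}
We associate an annotation with $C=(P_1,e_1,\dots,P_\ell,e_\ell)$. Constantly
many flags on the boundaries of the pieces describe $C$. For each $j$ they
identify the point $P_j$, or the hole of $P_j$, the parent of its top, the
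direction of the top, and $e_j$.

Now consider an example $(\bar u,\lambda)$. When $B$ is marked with $\bar u$
and some $\bar v\in C$, the marks outside the contexts of $C$ do not depend on
$\bar v$. Each context of $C$ that contains no entry of $\bar u$ has the
effect prescribed by $C$. The example contributes to the annotation as
follows.
\begin{itemize}\itemsep0pt
\item Suppose that it has no entry in the zone. Then all $\bar v\in C$ give
$\bar u$ the same value. If this value is not $\lambda$, the example
contributes $(u_1,\bot)$.
\item Suppose that $u_i$ is its only entry in the zone, and let $j$ be least
with $u_i\in P_j$. Then the verdict of the automaton is a function of the
effect of $P_j$ alone. Let $E$ be the set of all maps $Q\to Q$ (constant maps,
if $P_j$ has no hole) that give the verdict $\lambda$ when substituted for
this effect. The example contributes $(u_i,(i,j,E))$.
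\item In all other cases it contributes nothing.
\end{itemize}
There are finitely many possible flags, and Lemma~\ref{lem:index} computes
each contribution in constant time. Let $\theta(\bar y)$ say that $\bar y$ is
in the cell described by the flags, that $\bot$ holds nowhere, and that for
every node $u$ with a flag $(i,j,E)$, the effect of $P_j$ under $\bar y$ and
$x_i\mapsto u$ is in $E$. This is a fixed MSO formula, and it defines exactly
the voters for $C$. So it suffices to build and keep the table of the
annotation.

For $h=0$ we do this from scratch in time $O(m)$. For $h\ge1$ we start from
the table of the parent $C'$. An example without entries in the split contexts
makes the same contribution for $C$ and $C'$. Indeed, it has the same entries
in both zones, these lie in the same pieces, and in both evaluations each
split context acts with the effect prescribed by $C'$. By
Lemma~\ref{lem:hierarchy}, there are $O(2^{D-h})$ other examples, and we can
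list them in that time. We exchange their contributions and the flags
describing the cell in one batch, using Lemma~\ref{lem:tables}.
\end{proof}

\subsection{Finding Disjoint Zones}

Let $K=2\lfloor k/2\rfloor+1$. We look for $K$ feasible cells with pairwise
disjoint zones. A cell with an empty zone may be used repeatedly. The search
maintains a \emph{frontier} $\cF$, which is a partition of the nodes into
members of $\cP$.

If a greedy choice from the frontier gets stuck, then one of the contexts
chosen so far contains a parameter of a consistent tuple, but we do not know
which. Refining all of them could create too many cells of small level, and
these are expensive to test. Instead we pay equally towards refining each of
them, as in the primal-dual method of \citet{BE81}. The \emph{price} of a
context of level $h<D$ is $\lceil D^2/(h+1)^2\rceil$ coins. The procedure is
given as Algorithm~\ref{alg:vote}.

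\begin{algorithm}[ht]
\LinesNumbered
\DontPrintSemicolon
\KwIn{Indexed tree $B$, training set $T$, hierarchy $\cP$}
\KwOut{$K$ parameter tuples, or ``not $\phi$-consistent''}
$\cF\gets$ the members of level $0$\;
\For{$3\ell D^2+1$ rounds}{
  Greedily pick feasible cells with pieces in $\cF$ and pairwise disjoint
  zones, until there are $K$ or no further cell can be picked\;
  \lIf{$K$ cells were picked}{\Return a voter for each of them}
  Put one coin on each context in the zones of the picked cells\;
  Replace each context in $\cF$ whose price has been paid by its children\;
}
\Return ``not $\phi$-consistent''\;
\caption{Searching for a consistent vote}\label{alg:vote}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg:vote} returns $K$ tuples, their vote is consistent with
$T$. It does return $K$ tuples whenever $T$ is $\phi$-consistent.
\end{lemma}

\begin{proof}
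A voter can only misclassify an example that has at least two entries in its
zone. The zones are disjoint, so each example is misclassified by at most
$\lfloor k/2\rfloor<K/2$ voters.

Let $\bar v^*$ be a consistent parameter tuple, and consider a round in which
fewer than $K$ cells are picked. The cell with pieces in $\cF$ that contains
$\bar v^*$ is feasible. As it cannot be picked in addition, its zone meets the
zone of a picked cell. Since $\cF$ is a partition, the two zones share a
context. So in this round a coin goes to a context that contains a component
of $\bar v^*$. Each node lies in at most one context per level, and a context
receives no coins beyond its price. The number of such rounds is therefore at
most
\[
  \ell\sum_{h<D}\bigl\lceil D^2/(h+1)^2\bigr\rceil\le\ell(2D^2+D)\le3\ell D^2 .
  \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:vote} can be implemented to run in time $O(m)$.
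\end{lemma}

\begin{proof}
A round spends at most $K\ell$ coins, so $O(D^2)$ coins are spent altogether.
Replacing a context of level at most $h$ takes at least $D^2/(h+1)^2$ coins.
Each context has $O(1)$ children. Consequently, only $O((h+1)^2)$ members of
level at most $h$ ever enter the frontier.

Consider the admissible cells all of whose pieces have entered the frontier at
some time. This collection is closed under taking parents, and it contains
$O((h+1)^{2\ell})$ cells of level $h$. We test each such cell once, after its
parent, and store the result. By Lemma~\ref{lem:test}, the tests take total
time
\[
  O\Bigl(\sum_{h\ge0}(h+1)^{2\ell+1}2^{D-h}\Bigr)=O(2^D)=O(m).
\]
The remaining work concerns $O(D^2)$ rounds and $O(D^{2\ell})$ cells. It takes
time polynomial in $D$, which is $O(m)$ because $D\le\log_2m+1$.
\end{proof}

The learner for Theorem~\ref{thm:main}(a) now works as follows.
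\begin{itemize}\itemsep0pt
\item \emph{Indexing Phase:} Apply Lemma~\ref{lem:index} to the finitely many
formulas used above.
\item \emph{Learning Phase:} Build $\cP$ by Lemma~\ref{lem:hierarchy} and run
Algorithm~\ref{alg:vote}.
\end{itemize}
Lemmas~\ref{lem:correct} and~\ref{lem:time} give its correctness and running
time.

\paragraph{Unsorted training sets.}
For Theorem~\ref{thm:main}(b), let $K=2k+1$ and require a voter to be correct
only on examples with \emph{no} entry in its zone. With disjoint zones, an
example is then misclassified by at most $k$ voters. All tuples of a cell $C$
agree on the examples with no entry in its zone. In place of a table we thus
store the number of those examples that they misclassify. If it is zero, any
tuple of $C$ is a voter, and Lemma~\ref{lem:index} finds one. The number is
obtained from that of the parent by scanning the entries in the split
contexts.

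The hierarchy is now built on demand, starting from the $Z_0$-pieces. When a
context $P$ with $w$ entries is replaced, we use linear-time selection
\citep{BFPRT73} to find its entries of preorder ranks $\lceil w/4\rceil$,
$\lceil w/2\rceil$ and $\lceil3w/4\rceil$. (If $w=0$, we select nothing.) We
add their nodes to the points of the frontier and take the closure. This cuts
$P$ into $O(1)$ children, among which we distribute the entries in time
$O(w+1)$. A child context consists of at most two preorder intervals that
avoid the selected nodes, so it has at most $w/2$ entries. Hence a context of
level $h$ has at most $m/2^h$ entries, and none if $h=D$. A replacement or a
test at level $h$ takes time $O(2^{D-h})$, and the remaining arguments of
Lemmas~\ref{lem:correct} and~\ref{lem:time} apply unchanged. This completes
the proof of Theorem~\ref{thm:main}.

\paragraph{Unknown formulas and bounded clique-width.}
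The learner never returns an inconsistent vote. If only $\ell$ and a bound on
the quantifier rank are known, we can therefore run it on each of the finitely
many candidate formulas.

Let $G$ be a graph given by a clique-width expression $B$ of bounded width.
Its vertices are the leaves of $B$, and each MSO formula over $G$ (with
quantification over vertex sets) translates into one over $B$ \citep{CMR00}.
We add to the definition of a voter that its components are leaves, which is
an MSO condition. The proofs are unaffected, and the result is a vote of
instances of the original formula over $G$. As bucket sort orders the entries
in time $O(|B|+|T|)$, a consistent vote of $2\lfloor k/2\rfloor+1$ tuples is
found in total time $O(|B|+|T|)$ from unsorted input.

\section{Learning from Inconsistent Data}\label{sec:agnostic}

Let $\err(H)$ be the number of examples of $T$ that $H$ misclassifies, and let
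\[
  \opt=\min_{\bar v\in U(B)^\ell}
  \err\bigl(\llbracket\phi(\bar x\smid\bar v)\rrbracket^B\bigr).
\]
By Example~\ref{exa:clique}, even deciding whether $\opt=0$ is W[1]-hard. The
following algorithm matches $\opt$ without computing it.

\begin{theorem}\label{thm:agnostic}
For every MSO formula $\phi(\bar x\smid\bar y)$ and every rational
$\epsilon>0$ there are $q',\ell'$ and a deterministic algorithm with indexing
time $O(|B|)$ for a tree $B$ and learning time $O(|T|^{1+\epsilon})$ for an
arbitrary training set $T$ that returns an MSO-definable hypothesis $H$ of
quantifier rank at most $q'$, with at most $\ell'$ parameters, such that
$\err(H)\le\opt$.
\end{theorem}

We improve a hypothesis greedily by overwriting it on simple sets of examples.
Reaching $\opt$ in this way may take logarithmically many steps, each of which
adds parameters. We therefore interleave the greedy steps with a compression
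back to constant size. The first lemma provides the simple sets. Its
construction adapts range trees of large degree \citep{BM80} to MSO on trees.

\begin{lemma}\label{lem:ranges}
There is a constant $c\ge2$ such that in time $O(m^{1+\epsilon/2}\log m)$ one
can list a family of subsets of $T$, called \emph{ranges}, of total size
$O(m^{1+\epsilon/2})$. Each range is the set of examples in some instance
cell, and the following hold.
\begin{enumerate}\itemsep0pt
\item[(R1)] For every $\bar v$ there is a partition of $T$ into at most $c$
ranges on each of which $\llbracket\phi(\bar x\smid\bar v)\rrbracket^B$ is
constant.
\item[(R2)] For any $s\ge1$ ranges there is a partition of $T$ into at most
$cs^k$ ranges such that each of the given ranges is a union of parts.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort the entries and compute the sets $Z_h$ and the hierarchy. Let
$d=\lceil4k/\epsilon\rceil$, $\rho=\lceil D/d\rceil$ and
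$r=2^\rho=O(m^{1/d})$. For $0\le g\le d$ let $W_g=Z_{\min\{g\rho,D\}}$. By the
argument for Lemma~\ref{lem:hierarchy}, each $W_g$-context contains $O(r)$
nodes of $W_{g+1}$.

Call a piece \emph{standard} if it is a point of $W_d$, or if for some $g<d$
it is a context that has its boundary in $W_{g+1}$ and is contained in a
$W_g$-context $P$. In the second case its boundary lies in
$(P\cap W_{g+1})\cup\partial P$. So each node lies in $O(r^2)$ standard
pieces, and we can enumerate them from these sets. The ranges are the nonempty
sets of examples given by instance cells with standard pieces. An example lies
in $O(r^{2k})=O(m^{\epsilon/2})$ such cells. We compute their effects by
Lemma~\ref{lem:index} and group the results by sorting.

\medskip\noindent
\textit{Claim:} Every $S\subseteq W_d$ is contained in a closed set
$Z\subseteq W_d$ of size $O(|S|+1)$ all of whose pieces are standard.

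\smallskip\noindent
\textit{Proof:} Call a set \emph{saturated} if, for all $g$, it contains the
boundary of every $W_g$-context that it meets. Let $S'$ arise from $S$ by
adding the boundaries of all $W_g$-contexts that meet $S$, for all $g$. Then
$S'$ is saturated. To see this, let $z\in\partial P$ be a node added for the
$W_g$-context $P$, and let $z$ lie in a $W_{g'}$-context $P'$. Then $g'<g$.
The connected set $P\cup\{z\}$ avoids $W_{g'}$, so it lies in $P'$, and $P'$
meets $S$.

Let $Z$ be the closure of $S'$. A context that contains the lca of two nodes
contains one of the two, so $Z$ is saturated as well. Let $R$ be a
$Z$-context, and let $g\ge0$ be least with $\partial R\subseteq W_{g+1}$. If
$\partial R\subseteq W_g$, then $g=0$ and $R$ is a $W_0$-context. Otherwise
some $z\in\partial R$ lies in a $W_g$-context $P$. Then
$\partial P\subseteq Z$, so the connected set $R\cup\{z\}$ avoids $\partial P$
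and lies in $P$. In both cases $R$ is standard.\hfill$\lrcorner$

\medskip
For such a set $Z$, the instance cells made of $Z$-pieces partition $T$ into
$O(|Z|^k)$ ranges. Two instances in the same cell put the same marks on $Z$
and give every $Z$-context the same effect.

For (R2), apply the claim to the boundaries of all pieces of the $s$ given
cells. Each of these pieces is then a union of $Z$-pieces. By the composition
principle, two examples in the same part belong to the same given cells.

For (R1), let $S$ consist of the components of $\bar v$ that lie in $W_d$ and
the boundaries of the $W_d$-contexts containing the other components. A
$Z$-context that contains a component of $\bar v$ is then a $W_d$-context, so
it contains no entry. Hence two examples in the same part still give the same
marks on $Z$ and the same effects after the marks for $\bar v$ are added. They
receive the same verdict.
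\end{proof}

From now on we regard hypotheses as functions $H\colon T\to\{0,1\}$. A
\emph{rule} $(R,b)$ consists of a range and a bit. Applying it to $H$ sets $H$
to $b$ on $R$. A \emph{rule list} of length $s$ is obtained by applying $s$
rules in turn to the constant $0$. It is defined by a Boolean combination of
$s$ formulas for cells, so it has bounded quantifier rank and at most $2ks$
parameters.

For $X\subseteq T$, let $\gain_H(X,b)$ be the number of errors of $H$ on $X$
minus the number of errors of the constant $b$ on $X$. This is additive over
disjoint sets. Let $\gamma(H)$ be the largest gain of a rule, and let
$\Delta(H)=\err(H)-\opt$. By (R1), an optimal instance of $\phi$ is described
by at most $c$ rules whose ranges partition $T$. We call them the
\emph{optimal rules}. Their gains sum to $\Delta(H)$, so
\begin{equation}\label{eq:greedy}
  \gamma(H)\ge\Delta(H)/c\qquad\text{whenever }\Delta(H)>0 .
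\end{equation}

The compression step finds a small set cover by reweighting and
$\varepsilon$-nets, following \citet{BG95}. We use the theorem of
\citet{HW87} in this form: for all $d$ and $\eta>0$ there is an $s_0$ such
that, in every finite set system of VC-dimension at most $d$, some set of at
most $s_0$ points meets all members that contain at least an $\eta$-fraction
of the points.

\begin{lemma}\label{lem:compress}
There are constants $s_0,c'$ and an algorithm running in time
$m^{1+\epsilon/2}(\log m)^{O(1)}$ that, given $H$, returns a rule list $H'$ of
length at most $s_0$. If $\Delta(H)>0$, then
$\err(H')\le\err(H)+c'\gamma(H)$.
\end{lemma}

\begin{proof}
We describe the algorithm assuming $\Delta(H)>0$. If one of its steps fails on
another input, it returns the empty list. Let $\gamma=\gamma(H)>0$, and call a
rule \emph{cheap} if its gain is at least $-c\gamma$. The optimal rules are
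cheap, because their gains have a positive sum and each is at most $\gamma$.
So $T$ is covered by the ranges of at most $c$ cheap rules.

We select $N=4c\lceil\log_2(|T|+1)\rceil$ cheap rules in turn. An example that
has been covered $i$ times so far has weight $2^{-i}$, and in each step we
select a cheap rule whose range has maximum weight. This range has at least a
$1/c$-fraction of the total weight, so the total is multiplied by at most
$1-\frac1{2c}\le2^{-1/(2c)}$. In the end, every example has been covered at
least $N/(2c)-\log_2|T|\ge N/(4c)$ times.

Associate with each example the set of steps in which it was covered. If this
set system shatters $s\ge1$ steps, then $2^s\le cs^k$ by (R2). So its
VC-dimension is bounded, and for a constant $s_0$ the ranges of at most $s_0$
selected rules cover $T$. We find such rules $(R_i,b_i)$ by trying all
$O(N^{s_0})$ choices, and let $H'$ be the rule list that they form.

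Let $X_i\subseteq R_i$ be the part that no later rule overwrites. The sets
$X_i$ partition $T$. By (R2), $R_i\setminus X_i$ is a disjoint union of at
most $cs_0^k$ ranges. Therefore
\[
  \gain_H(X_i,b_i)=\gain_H(R_i,b_i)-\gain_H(R_i\setminus X_i,b_i)
  \ge-c\gamma-cs_0^k\gamma .
\]
Summing over $i$ proves the bound with $c'=cs_0(1+s_0^k)$. The algorithm makes
$O(N)$ passes over all ranges and $O(N^{s_0})$ passes over $T$, and all
weights have $O(\log m)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Choose a constant $L$ with $(c'+1)(1-1/c)^L\le\frac12$. After listing the
ranges, the learner runs $\lfloor\log_2|T|\rfloor+2$ phases. A phase starts
with a rule list $H_0$ of length at most $s_0$, which is empty in the first
phase. It computes $H_1,\dots,H_{L+1}$, each time applying a rule of maximum
gain. It then applies Lemma~\ref{lem:compress} to $H_L$ and passes the result
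$H'$ to the next phase. At the end, the learner returns the list with the
fewest errors among all the lists $H_i$ of all phases. This list has length at
most $s_0+L+1$, which determines $q'$ and $\ell'$. The learning time is
$m^{1+\epsilon/2}(\log m)^{O(1)}=O(|T|^{1+\epsilon})$.

Suppose that $\Delta(H_i)>0$ for all lists of all phases. By
\eqref{eq:greedy}, each phase satisfies
$\Delta(H_L)\le(1-1/c)^L\Delta(H_0)$. Moreover,
\[
  \gamma(H_L)=\Delta(H_L)-\Delta(H_{L+1})<\Delta(H_L).
\]
Lemma~\ref{lem:compress} now gives
$\Delta(H')\le(c'+1)\Delta(H_L)\le\Delta(H_0)/2$. Initially
$\Delta(H_0)\le|T|$, so in the last phase $0<\Delta(H_0)<1$. This is
impossible for an integer. Hence the returned list has at most $\opt$ errors.
\end{proof}

\section{Conclusions}

After linear-time indexing of a string or tree, consistent MSO-definable
hypotheses of any arity can be found in time linear in the number of examples.
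The cost of higher arity lies in the size of the hypothesis. Under standard
assumptions, we determined this cost exactly for majority votes and up to a
constant factor for the number of parameters of arbitrary formulas.

We do not know whether $2\lfloor k/2\rfloor+1$ voters can be found in linear
learning time from unsorted input for every $k$. It also remains open whether
the exponent $1+\epsilon$ in Theorem~\ref{thm:agnostic} can be lowered to $1$,
and how many parameters are needed there.

\begin{thebibliography}{99}\small\itemsep0pt

\bibitem[Balmin et~al.(2004)]{BPV04}
A.~Balmin, Y.~Papakonstantinou, and V.~Vianu.
Incremental validation of XML documents. \emph{ACM TODS}, 29, 2004.

\bibitem[Bar-Yehuda and Even(1981)]{BE81}
R.~Bar-Yehuda and S.~Even.
A linear-time approximation algorithm for the weighted vertex cover problem.
\emph{J. Algorithms}, 2, 1981.

\bibitem[Bender and Farach-Colton(2004)]{BF04}
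M.~Bender and M.~Farach-Colton.
The level ancestor problem simplified. \emph{Theor. Comput. Sci.}, 321, 2004.

\bibitem[Bentley and Maurer(1980)]{BM80}
J.~Bentley and H.~Maurer.
Efficient worst-case data structures for range searching.
\emph{Acta Informatica}, 13, 1980.

\bibitem[van Bergerem(2019)]{Ber19}
S.~van Bergerem.
Learning concepts definable in first-order logic with counting.
\emph{LICS}, 2019. arXiv:1909.03820.

\bibitem[van Bergerem et~al.(2022)]{BGR22}
S.~van Bergerem, M.~Grohe, and M.~Ritzert.
On the parameterized complexity of learning first-order logic.
\emph{PODS}, 2022. arXiv:2102.12201.

\bibitem[van Bergerem et~al.(2025)]{BGR25}
S.~van Bergerem, M.~Grohe, and N.~Runde.
The parameterized complexity of learning monadic second-order logic.
\emph{CSL}, 2025. arXiv:2309.10489.

\bibitem[Blum et~al.(1973)]{BFPRT73}
M.~Blum, R.~Floyd, V.~Pratt, R.~Rivest, and R.~Tarjan.
Time bounds for selection. \emph{JCSS}, 7, 1973.

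\bibitem[Boja\'nczyk and Parys(2011)]{BP11}
M.~Boja\'nczyk and P.~Parys.
XPath evaluation in linear time. \emph{J. ACM}, 58, 2011.

\bibitem[Br\"onnimann and Goodrich(1995)]{BG95}
H.~Br\"onnimann and M.~Goodrich.
Almost optimal set covers in finite VC-dimension.
\emph{Discrete Comput. Geom.}, 14, 1995.

\bibitem[Chu et~al.(2026)]{Chu26}
H.~Chu, Ajaykrishnan E~S, D.~Lokshtanov, A.~Mundhra, T.~Schibler, X.~Xu, and
J.~Xue. Parameterized approximation of rectangle stabbing.
arXiv:2604.04282, 2026.

\bibitem[Colcombet(2007)]{Col07}
T.~Colcombet. A combinatorial theorem for trees. \emph{ICALP}, 2007.

\bibitem[Courcelle et~al.(2000)]{CMR00}
B.~Courcelle, J.~Makowsky, and U.~Rotics.
Linear time solvable optimization problems on graphs of bounded clique-width.
\emph{Theory Comput. Syst.}, 33, 2000.

\bibitem[Driscoll et~al.(1989)]{DSST89}
J.~Driscoll, N.~Sarnak, D.~Sleator, and R.~Tarjan.
Making data structures persistent. \emph{JCSS}, 38, 1989.

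\bibitem[Grienenberger and Ritzert(2019)]{GrR19}
E.~Grienenberger and M.~Ritzert.
Learning definable hypotheses on trees. \emph{ICDT}, 2019. arXiv:1909.10994.

\bibitem[Grohe et~al.(2017)]{GLR17}
M.~Grohe, C.~L\"oding, and M.~Ritzert.
Learning MSO-definable hypotheses on strings. \emph{ALT}, 2017.
arXiv:1708.08081.

\bibitem[Grohe and Ritzert(2017)]{GR17}
M.~Grohe and M.~Ritzert.
Learning first-order definable concepts over structures of small degree.
\emph{LICS}, 2017.

\bibitem[Grohe and Tur\'an(2004)]{GT04}
M.~Grohe and G.~Tur\'an.
Learnability and definability in trees and similar structures.
\emph{Theory Comput. Syst.}, 37, 2004.

\bibitem[Guruswami et~al.(2024a)]{GLRSW24}
V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun, and K.~Wu.
Parameterized inapproximability hypothesis under ETH.
\emph{STOC}, 2024. arXiv:2311.16587.

\bibitem[Guruswami et~al.(2024b)]{GRS24}
V.~Guruswami, X.~Ren, and S.~Sandeep.
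Baby PIH: Parameterized inapproximability of Min CSP. \emph{CCC}, 2024.

\bibitem[Harel and Tarjan(1984)]{HT84}
D.~Harel and R.~Tarjan.
Fast algorithms for finding nearest common ancestors.
\emph{SIAM J. Comput.}, 13, 1984.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl.
$\varepsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem[Kazana and Segoufin(2013)]{KS13}
W.~Kazana and L.~Segoufin.
Enumeration of monadic second-order queries on trees. \emph{ACM TOCL}, 14,
2013.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes. \emph{J. ACM}, 63, 2016.

\bibitem[Rao(2011)]{Rao11}
A.~Rao.
Parallel repetition in projection games and a concentration bound.
\emph{SIAM J. Comput.}, 40, 2011.

\bibitem[Schapire(1990)]{Sch90}
R.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5,
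1990.

\bibitem[Thatcher and Wright(1968)]{TW68}
J.~Thatcher and J.~Wright.
Generalized finite automata theory with an application to a decision problem
of second-order logic. \emph{Math. Systems Theory}, 2, 1968.

\end{thebibliography}

\end{document}
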